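# Moving Target Enclosing via One-Bit Range Comparisons: Convergence Rates and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Liu, Hu and Zhang use exact distances and self-displacements to make a rotating circle of unmanned aerial vehicles (UAVs) enclose a target of known velocity exponentially fast. They also propose affine images of the circle as formation patterns. This paper replaces each distance by one bit, which tells whether that distance grew during the last step and is flipped independently with known probability $\varepsilon<1/2$. Odometry remains exact, and the error is the largest deviation of a UAV from its prescribed position.

On a circle centered at the target, a distributed controller almost surely has error at most $2^{-Ck/2+o(k)}$ after $k$ steps, where $C$ is the capacity of the binary channel. This holds on every connected sensing graph and from every initial condition. The exponent is optimal when only one UAV senses the target.

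Every other fixed affine pattern behaves differently. For almost every angular step and initial phase, the best error bound is $k^{-m}$ up to logarithmic factors, with an explicit $m\in\{1,2,3\}$. If the angular step is a rational multiple of $\pi$, then for all but finitely many initial phases no controller drives the error to zero. The lower bounds hold for almost every initial condition and cover centralized, randomized controllers.

## I. INTRODUCTION

A vehicle that measures its own motion can locate a target from distances alone, provided that the motion is rich enough. This principle underlies range-based circumnavigation [2] and relative localization in swarms [3]. Liu, Liu, Hu and Zhang [1] apply it to target enclosing. Their UAVs rotate as a regular polygon, and the rotation excites a least squares estimator on each link. They obtain exponential convergence even if only one UAV senses the target, and they suggest scaling, shearing and translating the pattern to suit the environment. Later work adds noise, occlusion and target motion estimation [4]–[6].

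These schemes need calibrated, real-valued measurements. A cheap radio may reliably indicate only whether a neighbor has come closer. Such comparisons have been used for rendezvous [7] and for following a transmitter [8], and sliding-mode laws switch on a function of the range and its rate in continuous time [9]. To our knowledge, the convergence rate that sampled comparisons permit for a formation has not been determined.

A comparison reveals on which side of a line the unknown position lies, so the problem is related to noisy bisection. In one dimension, querying the posterior median attains channel capacity [10]–[12]. In higher dimensions, the guarantees in [13] and [14] concern the volume of the uncertainty, and the queries are chosen freely. The authors of [14] point out that an error bound also requires control of its shape. Prescribed query directions are treated in [15], without noise. Enclosing adds a further difficulty: a UAV asks a query by moving, so the queries themselves must converge to the formation.

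In this paper, the shape of the pattern is shown to decide the rate. A circle centered at the target keeps all distances constant, so arbitrarily small deviations produce informative bits. On any other affine pattern, the nominal motion dictates almost every bit. With exact ranges this distinction is invisible, since two nonparallel steps determine a relative position. Under the assumptions of Section II, the contributions are threefold:

1. For the centered circle, a controller is constructed with almost sure error $2^{-Ck/2+O(k^{4/5})}$ or smaller. The exponent is optimal whenever the sensing graph has a bridge, in particular when a single UAV senses the target.
2. For every other fixed affine pattern, a lower bound of order $k^{-m}$ is proved for almost every initial phase. It is attained up to a constant for badly approximable angular steps, and up to logarithms for almost every angular step.
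3. For those patterns and an angular step that is a rational multiple of $\pi$, asymptotic convergence is shown to be impossible, apart from finitely many phases and a null set of initial conditions.

**Notations:** The plane is identified with $\mathbb C$, and $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$. Logarithms have base 2. "Almost surely" (a.s.) refers to the noise and to any randomization. "Almost every" (a.e.) refers to Lebesgue measure.

## II. PRELIMINARIES

### A. Interaction Topology

The target has label $0$ and the UAVs have labels $1,\dots,n$. The sensed pairs are the edges of an undirected graph $\bar{\mathcal G}$ on $\{0,\dots,n\}$. For a nonempty set $S$ of UAVs, let $\partial S$ be the set of edges with exactly one end in $S$. The edge connectivity is $\lambda=\min_S|\partial S|$. It is at most the number of UAVs that sense the target.

**Assumption 1.** The graph $\bar{\mathcal G}$ is connected, and all frames have the same orientation. Adjacent UAVs communicate fast enough to pass planned displacements down a spanning tree within one step.

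### B. System Dynamics and Measurements

As in [1], the motion is
$$p_i(k+1)=p_i(k)+Tu_i(k),\qquad 0\le i\le n,\tag{1}$$
with $|u_0|\le U_0$ and $|u_i|\le U$ for $i\ge1$. Put $x_i=p_i-p_0$. For an edge $e=(i,i')$, let $d_e=|x_i-x_{i'}|$. The only measurement on $e$ is the bit
$$y_e(k)=\mathbf 1\{d_e(k+1)>d_e(k)\}\oplus w_e(k),\tag{2}$$
which becomes available at time $k+1$.

**Assumption 2.** The sequence $u_0$ is arbitrary but fixed, and $u_0(k)$ is known at time $k$. The flips $w_e(k)$ are independent and equal $1$ with known probability $\varepsilon\in[0,1/2)$.

Write $C=1+\varepsilon\log\varepsilon+(1-\varepsilon)\log(1-\varepsilon)\in(0,1]$.

*Remark.* The comparison in (2) is unchanged by any unknown increasing distortion of the range. The flips model outliers. They do not model additive range noise, which would corrupt small changes more often than large ones.

### C. Problem Statement

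Take the oscillators of [1] at their evenly spaced equilibrium and apply a fixed affine map. The desired positions relative to the target are then $r_0=0$ and
$$r_i(k)=A\big(\mathrm e^{\mathrm i(\theta+k\phi+2\pi i/n)}\big)+b,\qquad 1\le i\le n.\tag{3}$$
Here $A$ is an invertible real-linear map, $b\in\mathbb C$, $\theta$ is the initial phase, and $\phi\in(0,\pi)$ is the angular step. The pattern is a *centered circle* if $A$ is a similarity and $b=0$.

**Assumption 3.** The UAVs have spare speed: $T(U-U_0)>2\|A\|\sin(\phi/2)$.

The formation error is
$$E(k)=\max_i|x_i(k)-r_i(k)|.$$
This is the quantity controlled in the proof of [1, Theorem 2]. It bounds the centroid error, and $r_i-r_{i'}$ estimates $x_i-x_{i'}$ to within $2E(k)$.

An *admissible controller* is any measurable rule that respects the speed bound and chooses the inputs from the past bits, the known target velocity and a random seed. It knows all parameters but not the initial positions. Assumptions 1–3 hold throughout. Collisions are not modeled.

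## III. AFFINE FORMATION PATTERNS

The desired relative position on an edge $e$ is $\gamma_e(\theta+k\phi)$, where
$$\gamma_e(\psi)=A(a_e\mathrm e^{\mathrm i\psi})+b_e,\qquad a_e\ne0.$$
On a UAV–UAV edge $b_e=0$. On a UAV–target edge $b_e=b$ and $|a_e|=1$. The nominal change of the squared distance is
$$g_e(\psi)=|\gamma_e(\psi+\phi)|^2-|\gamma_e(\psi)|^2.$$

Let $m_e$ be the largest multiplicity of a real zero of $g_e$, with $m_e=\infty$ if $g_e\equiv0$. The functions $g_e$ of the target edges are shifts of one another, so they share a value $m_0$. For a pattern other than a centered circle, define its *order* by
$$m=\begin{cases}m_0,&\text{if every UAV senses the target},\\ 1,&\text{otherwise.}\end{cases}$$

**Lemma 1.** For a centered circle, $g_e\equiv0$ on every edge. For any other pattern:

1. $m_0\in\{1,2,3\}$, each value occurs, and $m_0=1$ if $b=0$.
2. Some spanning tree has $m_e\ge m$ on all its edges.
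3. Some nonempty set $S$ of UAVs has $m_e\le m$ for all $e\in\partial S$.

*Proof.* Write $Az=\alpha z+\beta\bar z$ with $|\alpha|\ne|\beta|$. Then $A$ is a similarity exactly when $\alpha\beta=0$. With $z=a_e\mathrm e^{\mathrm i\psi}$,
$$g_e=2\operatorname{Re}\big[\alpha\bar\beta(\mathrm e^{2\mathrm i\phi}-1)z^2+(\alpha\bar b_e+\bar\beta b_e)(\mathrm e^{\mathrm i\phi}-1)z\big].$$
The map $b\mapsto\alpha\bar b+\bar\beta b$ is a real-linear bijection. Hence $g_e\equiv0$ if and only if $\alpha\beta=0$ and $b_e=0$.

Otherwise $g_e$ has mean zero and degree at most two. Per period it has at least two distinct zeros, and at most four counted with multiplicity. Thus $1\le m_e\le3$, and $m_e=1$ if only one harmonic is present. When $\alpha\beta\ne0$, the choice of $b$ makes the first harmonic arbitrary. The functions $\cos2\psi-\cos\psi$ and $\sin2\psi-2\sin\psi$ give $m_0=2$ and $m_0=3$.

For 2), take the star at the target if every UAV senses it, and any spanning tree otherwise. For 3), take all UAVs if $m=m_0$. If $m<m_0$, then $\alpha\beta\ne0$ and some UAV $i$ does not sense the target. All its edges have $m_e=1$, so $S=\{i\}$ works. ∎

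## IV. RELATIVE LOCALIZATION AND TRACKING CONTROL

### A. From Comparisons to Half-Plane Queries

Fix a spanning tree rooted at the target, chosen by Lemma 1 unless the pattern is a centered circle. Each UAV uses only the edge to its parent. Consider one such edge, with child $i$ and parent $i'$, and drop the index $e$. Define
$$\gamma(\theta+(k+1)\phi)-\gamma(\theta+k\phi)=\ell(k)\nu(k),\qquad h(k)=\frac{g(\theta+k\phi)}{2\ell(k)},$$
where $|\nu(k)|=1$. The lengths $\ell(k)$ have a positive lower bound.

The child applies
$$Tu_i(k)=Tu_{i'}(k)+\ell(k)\nu(k)+c(k+1)-c(k).\tag{4}$$
The *correction* $c$ is chosen by the child, with $c(0)=0$ and $|c(k+1)-c(k)|\le\eta$. Here $\eta>0$ is smaller than all the lengths $\ell(k)$, and $n\eta\le T(U-U_0)-2\|A\|\sin(\phi/2)$. Summing (4) along the path to the root shows that $|u_i|\le U$.

Under (4), the edge error is
$$x_i(k)-x_{i'}(k)-\gamma(\theta+k\phi)=c(k)-\xi$$
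for an unknown constant $\xi\in\mathbb C$. The tree edges are therefore decoupled, and $E(k)$ is at most the sum of their errors $|c(k)-\xi|$.

If $c(k+1)=c(k)+\tau\nu(k)$ with $|\tau|\le\eta$, expanding the squares gives
$$d^2(k+1)-d^2(k)=2(\ell(k)+\tau)\Big(h(k)+\langle\nu(k),c(k)-\xi\rangle+\frac\tau2\Big).$$
Since $\ell(k)+\tau>0$, the bit (2) is a noisy answer to the query "is $\langle\nu(k),\xi\rangle<t$?" when
$$\tau=2\big(t-h(k)-\langle\nu(k),c(k)\rangle\big).\tag{5}$$

### B. Relative Localization Estimator

The estimator is Horstein's median rule [10], applied in the directions that the pattern supplies. The UAV draws a standard Gaussian point $\zeta$ and first moves $c$ to $\zeta$. Its prior $\mu_0$ is the standard Gaussian centered at $\zeta$.

Query $j$ is asked at a time $k_j$ determined by the earlier answers, in the direction $\nu_j=\nu(k_j)$. Its line $L_j$ is the *median line* of $\mu_{j-1}$ with normal $\nu_j$, which has mass $1/2$ on each side. To obtain $\mu_j$, multiply the density by $2(1-\varepsilon)$ on the side indicated by the answer $Y_j$, and by $2\varepsilon$ on the other side. Bits received at other times are ignored. The estimate $\hat\xi_j$ is the coordinatewise median of $\mu_j$.

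Since $\mu_j\le2^j\mu_0$, the Gaussian tail bound gives a deterministic fact:
$$\hat\xi_j\text{ and all median lines of }\mu_j\text{ are within }O(\sqrt{j+1})\text{ of }\zeta.\tag{6}$$

### C. Formation Tracking Controller

**Dense schedule (centered circle).** Here $h=0$ and $\nu(k)$ turns by $\phi$ at each step. The move (5) reflects $c$ in the query line, as in the game of "hotter and colder". Reflections alone need not bring $c$ to $\xi$, so occasional pauses are inserted.

At time $k=k_{j-1}+1$, compute $\tau$ from (5) for the median line with normal $\nu(k)$. For $j=1$, let $k=k_0+1$ be the time at which $c$ reaches $\zeta$.

- If $j$ is not a perfect square and $|\tau|\le\eta$, ask the query at once, so that $k_j=k$.
- Otherwise, pause. For $k'>k$, let $c^{k'}$ be the projection of $\hat\xi_{j-1}$ on the median line with normal $\nu(k')$. Take as $k_j$ the first $k'>k$ with
$$|c^{k'}-c(k)|\le(k'-k)\eta,\qquad|\sin((k'-k_{j-1})\phi)|\ge\tfrac12\sin\phi.$$
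Move $c$ along a segment to $c^{k_j}$, and ask the query with $\tau=0$.

Because $\sin\phi\le|\sin q\phi|+|\sin(q+1)\phi|$, the second condition holds for at least one of any two consecutive $k'$. Together with (6), this shows that $k_j$ exists.

**Sparse schedule (other patterns).** Suppose that, for some $\kappa>0$ and $p\ge0$,
$$\operatorname{dist}(q\phi,2\pi\mathbb Z)\ge\frac{\kappa}{q(\log2q)^p}\quad\text{for all integers }q\ge1.\tag{7}$$
For $p=0$, this says that $\phi/2\pi$ is *badly approximable*. For $p=2$, it holds for a.e. $\phi$ by the Borel–Cantelli lemma.

Under (7), any $N$ consecutive multiples of $\phi$ come within $\kappa'(\log2N)^p/N$ of every angle, for a constant $\kappa'$. Indeed, Dirichlet's theorem gives coprime integers $q\le N$ and $q'$ with $|q\phi-2\pi q'|\le2\pi/N$. Then $q$ consecutive multiples come within $\pi/q+2\pi/N$ of every angle, and (7) gives $q\ge\kappa N/(2\pi(\log2N)^p)$.

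Let $\psi^*$ be a zero of $g$ of multiplicity at least $m$, chosen arbitrarily if $g\equiv0$. For a large constant $N_0$, put
$$N_j=\lceil N_02^{Cj/80}\rceil,\qquad\vartheta_j=\kappa'(\log2N_j)^p/N_j.$$
Once $c$ reaches $\zeta$, divide time into blocks of $2N_j$ steps, $j\ge1$. Choose $k_j$ in the second half of block $j$ with
$$\theta+k_j\phi-\psi^*\in(-1)^j[\vartheta_j,3\vartheta_j]\pmod{2\pi}.\tag{8}$$
During the first half of the block, move $c$ along a segment to
$$c_j=\operatorname{proj}_{L_j}(\hat\xi_{j-1})-h(k_j)\nu_j,$$
and hold it there during the second half. By (5), step $k_j$ asks the required query with $\tau=0$. By (6), $|c_j-\zeta|=O(\sqrt j)$, so these moves respect the bound $\eta$ when $N_0$ is large.

## V. CONVERGENCE ANALYSIS

### A. Convergence of the Localization Error

In this subsection $\zeta=0$ and $\xi$ is random with law $\mu_0$. Then $\mu_j$ is the conditional law of $\xi$ given $\mathcal F_j=\sigma(Y_1,\dots,Y_j)$. Let $Q_l$ be the dyadic square of side $2^{-l}$ that contains $\xi$.

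The next lemma follows the posterior mass of the true grid cell, a device that goes back to [11].

**Lemma 2.** Fix integers $K\ge2$, $l\ge0$ and $0\le s\le K$, and put $W=\sqrt{K\log K}$. Let $\mathcal S$ be an $\mathcal F_s$-measurable family of at most $M$ dyadic squares of side $2^{-l}$. Outside an event of probability at most $3K^{-5}$, if $Q_l\in\mathcal S$ then at most
$$(\log M)/C+O(W)$$
of the lines $L_{s+1},\dots,L_K$ miss $Q_l$. The implied constant depends only on $\varepsilon$.

*Proof.* Put $q_j=\mu_j(Q_l)$ and $\mathcal H_j=\mathcal F_j\vee\sigma(Q_l)$. Conditioning on $\mathcal F_s$ shows that the event $\{Q_l\in\mathcal S,\ q_s<K^{-5}/M\}$ has probability at most $K^{-5}$.

Given $\mathcal F_{j-1}$, the answer $Y_j$ is uniform. By Bayes' rule, $q_j/q_{j-1}$ equals $2\Pr(Y_j=y\mid\mathcal H_{j-1})$ evaluated at $y=Y_j$. Hence
$$\mathbb E[q_{j-1}/q_j\mid\mathcal H_{j-1}]\le1.$$
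Whether $L_j$ meets $Q_l$ is $\mathcal H_{j-1}$-measurable. So the product of $q_{j-1}/q_j$, over those $j\in(s,K]$ for which it does, has mean at most one. It exceeds $K^5$ with probability at most $K^{-5}$.

If $L_j$ misses $Q_l$, then $q_j/q_{j-1}$ is $2(1-\varepsilon)$ or $2\varepsilon$, with conditional probabilities $1-\varepsilon$ and $\varepsilon$. Its logarithm is a.s. bounded and has mean $C$. Let $N$ be the number of misses. By the Azuma–Hoeffding inequality, these logarithms sum to at least $CN-O(W)$, except with probability $K^{-5}$.

Outside the three exceptional events, $Q_l\in\mathcal S$ implies
$$0\ge\log q_K\ge-\log M-10\log K+CN-O(W).\qquad∎$$

**Theorem 1.** Suppose that $|\sin\angle(\nu_j,\nu_{j+1})|\ge\sigma_j$ for a deterministic nonincreasing sequence $\sigma_j>0$. Then a.s., for all large $K$, every median line of $\mu_K$ passes within $R_K$ of $\xi$, and $|\hat\xi_K-\xi|\le2R_K$. One can take

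1. $R_K=20\cdot2^{-CK/20}/\sigma_K$ in general;
2. $R_K=2^{-CK/2+K^{4/5}}$ if $\sigma_j$ is constant.

*Proof.* It suffices to find an $\mathcal F_K$-measurable point $z$ with $\Pr(|z-\xi|>R_K/2)=O(K^{-2})$. Markov's inequality and the Borel–Cantelli lemma then show that, eventually, the disc of radius $R_K/2$ about $z$ contains $\xi$ and has $\mu_K$-mass above $1/2$. Every median line meets such a disc.

Let $z_j$ be the intersection of $L_j$ and $L_{j+1}$. Call $j<K$ *$l$-good* if both lines meet $Q_l$. In that case
$$|z_j-\xi|\le3\cdot2^{-l}/\sigma_K.\tag{9}$$
We apply Lemma 2 at most $O(K)$ times and discard its exceptional events, together with the event $|\xi|>K$. The discarded probability is $O(K^{-4})$.

First take $s=0$, and let $\mathcal S$ consist of the $O(K^24^l)$ squares that meet the disc of radius $K$ about the origin. For every $l\le K$,
$$\text{at most }2l/C+O(W)\text{ of }L_1,\dots,L_K\text{ miss }Q_l.\tag{10}$$

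*1)* Put $l=\lfloor CK/20\rfloor$. By (10), at most $K/5+O(W)$ indices fail to be $l$-good. For large $K$, the coordinatewise median $z$ of $z_1,\dots,z_{K-1}$ is therefore within $5\cdot2^{-l}/\sigma_K\le R_K/2$ of $\xi$.

*2)* We refine the scale in stages. For a large constant $B$, put
$$J=\lceil K^{3/4}\rceil,\qquad l_i=iJ,\qquad s_i=\lceil(i+1)(2J/C+BW)\rceil.$$
We claim that, whenever $s_i\le K$, some $j<s_i$ is $l_i$-good. For $i=0$ this follows from (10).

Assume the claim for $i$, and let $s_{i+1}\le K$. By (9), $\xi$ lies in a disc of radius $O(2^{-l_i})$ about one of the points $z_j$ with $j<s_i$. Since $s_i\ge2l_{i+1}/C+BW$, (10) shows that one of $L_1,\dots,L_{s_i}$ meets $Q_{l_{i+1}}$.

Thus $Q_{l_{i+1}}$ belongs to the family of squares of side $2^{-l_{i+1}}$ that meet one of these discs and one of these lines. The family is $\mathcal F_{s_i}$-measurable. Each pair of a disc and a line contributes $O(2^J)$ squares, so the family has $O(K^22^J)$ members.

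By Lemma 2, at most $J/C+O(W)$ of the lines $L_{s_i+1},\dots,L_K$ miss $Q_{l_{i+1}}$. The interval $(s_i,s_{i+1}]$ contains at least $J/C+BW/2-1$ disjoint pairs of consecutive indices. If $B$ is large, some pair contains no miss. This proves the claim.

Now take the largest $i$ with $s_i\le K-J$. Since $i\le K^{1/4}$,
$$l_i\ge CK/2-O\big(K^{3/4}\sqrt{\log K}\big).$$
By the claim and (9), $Q_{l_i}$ lies in an $\mathcal F_{s_i}$-measurable family of $O(K)$ squares. By Lemma 2, only $O(W)=o(J)$ of the last $J$ lines miss it. Let $z$ be the coordinatewise median of the $z_j$ with $K-J<j<K$. Then $|z-\xi|\le5\cdot2^{-l_i}/\sigma_K\le R_K/2$ for large $K$. ∎

### B. Convergence of the Formation Error

**Theorem 2.** For every initial condition and every $\theta$, the following hold a.s.

1. For a centered circle and any $\phi\in(0,\pi)$, the dense schedule gives
$$E(k)\le2^{-Ck/2+O(k^{4/5})}.$$
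2. For any other pattern, of order $m$, and any $\phi$ satisfying (7), the sparse schedule gives
$$E(k)=O\big(k^{-m}(\log k)^{pm}\big).$$

*Proof.* It suffices to bound $|c(k)-\xi|$ on one tree edge. After $c$ reaches $\zeta$, the procedure depends on $\xi$ and $\zeta$ only through $\xi-\zeta$ and the integer starting time. An a.s. statement for Gaussian $\xi-\zeta$ holds for a.e. value of $\xi-\zeta$, simultaneously for all starting times. For each fixed $\xi$, the variable $\xi-\zeta$ has a density. We may therefore work in the setting of Theorem 1.

By that theorem, for large $j$, the projection of $\hat\xi_{j-1}$ on any median line of $\mu_{j-1}$ is within $3R_{j-1}$ of $\xi$.

*1)* The dense schedule has $\sigma_j=\frac12\sin\phi$, so part 2) of Theorem 1 applies. Let $j$ be large. A pause before query $j$ moves $c$ along a segment to within $3R_{j-1}$ of $\xi$. A reflection in $L_j$ increases $|c-\xi|$ by at most $2R_{j-1}$. There is a pause at every perfect square. Hence, from query $j$ until query $j+1$,
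$$|c-\xi|\le3\sum_{i=\lfloor\sqrt j\rfloor^2-1}^{j}R_i\le2^{-Cj/2+O(j^{4/5})}.$$

In particular $c\to\xi$, and the values of $\tau$ computed by the schedule tend to zero. Eventually, pauses occur only at perfect squares and last at most two steps. Thus $k_j=j+O(\sqrt j)$, and the bound follows.

*2)* As a function of the phase, the angle of $\nu$ has a derivative of constant sign, bounded away from zero and infinity. By (8), consecutive query phases differ by between $\vartheta_j$ and $3(\vartheta_j+\vartheta_{j+1})$. These amounts are uniformly small when $N_0$ is large. So part 1) of Theorem 1 applies with $\sigma_j$ proportional to $2^{-Cj/80}$, and gives
$$R_j=O(2^{-3Cj/80})=O(N_j^{-3}).$$

The choice of $\psi^*$ gives $|h(k_j)|=O(\vartheta_j^m)$. Since $m\le3$,
$$|c_j-\xi|\le3R_{j-1}+|h(k_j)|=O(\vartheta_j^m).$$
Throughout block $j$, the point $c(k)$ lies on the segment from $c_{j-1}$ to $c_j$, and $k=\Theta(N_j)$. The bound follows. ∎

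## VI. LOWER BOUNDS

The lower bounds use a change of measure, as in the strong converse to the coding theorem [16].

Fix an admissible controller, its seed, an initial condition and a nonempty set $S$ of UAVs. Let $P_\xi$ be the law of the bits when the initial positions in $S$ are translated by $\xi$. A record $Y$ of all bits at steps $0,\dots,K-1$ determines the inputs at those steps. Given $Y$, the positions up to time $K$ depend on $\xi$ only through the translation of $S$.

The probability $P_\xi(Y)$ is a product of factors $\varepsilon$ and $1-\varepsilon$, one for each edge and step. Only the factors of edges in $\partial S$ depend on $\xi$. A *reference law* $\tilde P$ keeps the other factors. At each step, it replaces those of $\partial S$ by a distribution on $\{0,1\}^{\partial S}$ that depends only on the step and the earlier bits.

**Lemma 3.** Let $G$ be a measurable set of pairs $(\xi,Y)$ on which $P_\xi(Y)\le M\tilde P(Y)$. Then
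$$\int_{\mathbb C}P_\xi\big(G,\ E(K)\le\delta\big)\,d\xi\le\pi\delta^2M.$$

*Proof.* For each $Y$, the values of $\xi$ with $E(K)\le\delta$ lie in a disc of radius $\delta$. So $Y$ contributes at most $\pi\delta^2M\tilde P(Y)$. Sum over $Y$. ∎

This bound survives averaging over the seed. By Fubini's theorem, a conclusion valid for a.e. translation $\xi$ of every initial condition is valid for a.e. initial condition.

**Theorem 3.** Each conclusion below holds a.s., for every admissible controller and a.e. initial condition.

1. For every pattern,
$$\liminf_{k\to\infty}\frac{\log E(k)}k\ge-\frac12\min\Big\{\lambda C,\ \log\Big(1+\frac{\lambda(\lambda+1)}2\Big)\Big\}.$$
2. Suppose that the pattern is not a centered circle, and has order $m$. For every $\phi$ and a.e. $\theta$, there is $\chi>0$, independent of the controller and the initial condition, such that
$$\limsup_{k\to\infty}k^mE(k)\ge\chi.$$
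If $\phi/2\pi$ is badly approximable, this holds for every $\theta$.
3. Suppose that the pattern is not a centered circle and $\phi/2\pi$ is rational. For all but finitely many $\theta$ modulo $2\pi$, the error $E(k)$ does not converge to zero.

*Proof. 1)* Choose $S$ with $|\partial S|=\lambda$, and let $\tilde P$ make the bits on $\partial S$ uniform. Under $P_\xi$, the variable $\log(P_\xi(Y)/\tilde P(Y))$ is a sum of $\lambda K$ independent, identically distributed terms of mean $C$.

Fix $a>0$, and let $G_K$ be the event that this sum is at most $(\lambda C+a)K$. By the strong law of large numbers, $G_K$ holds for all large $K$. With $\delta=2^{-(\lambda C/2+a)K}$, Lemma 3 gives the summable bound $\pi2^{-aK}$. For a.e. $\xi$, the Borel–Cantelli lemma shows that eventually $E(K)>2^{-(\lambda C/2+a)K}$. Let $a\downarrow0$ along a sequence.

For the second term, note that given the past, each noiseless bit on $\partial S$ is either constant or the indicator of a half-plane in $\xi$. The boundary lines cut the plane into at most $D=1+\lambda(\lambda+1)/2$ regions. At each step, let $\tilde P$ choose a region uniformly and pass its bits through the noise. Then $P_\xi\le D^K\tilde P$ for a.e. $\xi$, and the same argument applies.

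*2)* Choose $S$ by Lemma 1. There is a constant $\Lambda$ such that $E(k),E(k+1)\le\delta\le1$ implies
$$\big|d_e^2(k+1)-d_e^2(k)-g_e(\theta+k\phi)\big|\le\Lambda\delta.\tag{11}$$
Let $\delta_k$ be nonincreasing, with $\delta_{k_*}\le1$ for some $k_*\ge1$. For $e\in\partial S$, call $(e,k)$ *sensitive* if $|g_e(\theta+k\phi)|\le\Lambda\delta_k$. Let $N(K)$ count the sensitive pairs with $1\le k<K$.

Under $\tilde P$, let a bit on $\partial S$ be uniform if $k<k_*$ or its pair is sensitive. Otherwise, let it be $\mathbf 1\{g_e(\theta+k\phi)>0\}$ passed through the noise. Let $G_K$ be the event that $E(k)\le\delta_k$ for $k_*\le k\le K$.

On $G_K$, (11) shows that each bit of the second kind has the same factor in $P_\xi$ and $\tilde P$. Each uniform bit contributes a ratio of at most two. Lemma 3 gives
$$\int P_\xi\big(G_K,\ E(K)\le\delta\big)\,d\xi\le\pi\delta^2\,2^{k_*|\partial S|+N(K)}.\tag{12}$$

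Take $\delta_k=(a/k)^m$ and $\delta=\delta_K$, and put
$$X_a(\theta)=\liminf_{K\to\infty}\frac{N(K)}{\log K}.$$
If $X_a(\theta)<1$, the right side of (12) is $O(K^{1-2m})$ along a subsequence. Then $\bigcap_KG_K$ has probability zero for a.e. $\xi$ and every admissible $k_*$. This proves the assertion with $\chi=a^m$. It remains to find such an $a$.

Each $g_e$ with $e\in\partial S$ has at most four zeros per period, all of multiplicity at most $m$. So for a sensitive pair, $\theta+k\phi$ lies within $\Lambda'a/k$ of a zero, where $\Lambda'$ is a constant. The mean of $N(K)$ over $\theta$ is therefore $O(a\log K)$. By Fatou's lemma, the mean of $X_a$ is $O(a)$. Since $X_a$ is nondecreasing in $a$, it tends to zero as $a\downarrow0$ for a.e. $\theta$.

Suppose now that (7) holds with $p=0$, and let $\theta$ be arbitrary. If $k<k'$ are sensitive times near the same zero, then $\kappa/(k'-k)\le2\Lambda'a/k$. Hence $k'/k\ge1+\kappa/(2\Lambda'a)$, and
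$$X_a(\theta)\le\frac{4|\partial S|}{\log\big(1+\kappa/(2\Lambda'a)\big)}.$$
This is below one for small $a$.

*3)* The phase takes finitely many values modulo $2\pi$. For all but finitely many $\theta$, none of them is a zero of any $g_e$ with $e\in\partial S$. For a small enough constant sequence $\delta_k$, no pair is sensitive, so $N(K)=0$.

Let $H$ be the event that $E(k)\le\delta_k$ for all $k\ge k_*$ and $E(k)\to0$. By (12) and Fatou's lemma,
$$\int P_\xi(H)\,d\xi\le\pi\delta^22^{k_*|\partial S|}\quad\text{for every }\delta>0.$$
Thus $P_\xi(H)=0$ for a.e. $\xi$. The union of these events over $k_*$ is the event $E(k)\to0$. ∎

*Remark.* For a centered circle with $\lambda=1$, Theorems 2 and 3 identify the optimal exponent as $C/2$. For the other patterns, they identify the optimal power of $k$ as $m$ for a.e. $(\phi,\theta)$.

*Remark.* Parts 2) and 3) of Theorem 3 limit the error bounds that can hold for every UAV at all large times. They do not exclude reaching a fixed positive accuracy by first leaving the pattern. They also rely on the phases being prescribed and on only consecutive samples being compared.

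## VII. EXAMPLES

The simulations in [1] use four UAVs, of which only one senses the target, with $\phi=\pi/16$. Here $\lambda=1$. On the centered circle, the optimal asymptotic error factor per step is $2^{-1/2}\approx0.707$ for $\varepsilon=0$, and about $0.832$ for $\varepsilon=0.1$.

Now let $A=\operatorname{diag}(\rho_1,\rho_2)$ with $\rho_1>\rho_2>0$, and let $b$ be real. On a target edge, let $\psi$ denote the phase of the UAV at the middle of a step. Then
$$g=-4\sin\tfrac\phi2\,\sin\psi\,\Big[(\rho_1^2-\rho_2^2)\cos\tfrac\phi2\,\cos\psi+\rho_1b\Big].$$

For $b=0$, the zeros are the multiples of $\pi/2$. With the parameters above, asymptotic convergence is impossible for a.e. initial condition unless $\theta\equiv\pi/32\pmod{\pi/16}$. This holds however close $\rho_1$ is to $\rho_2$. Replacing $\phi$ by a nearby badly approximable step restores convergence, at the optimal order $1/k$.

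For $b=(\rho_1^2-\rho_2^2)\cos(\phi/2)/\rho_1$, the zero at $\psi=\pi$ is triple. With a badly approximable step, the optimal order is $k^{-3}$ if every UAV senses the target. It becomes $k^{-1}$ as soon as one UAV does not.

## VIII. CONCLUSION

With exact odometry and known target velocity, exponential enclosing on the centered circle of [1] needs only one noisy, uncalibrated bit per UAV and step. When a single UAV senses the target, the best exponent is half the channel capacity. For typical parameters, every other fixed affine pattern permits only polynomial convergence, with an explicit exponent of one, two or three. The exact exponent on the centered circle for $\lambda\ge2$ remains open. It lies between $C/2$ and the bound of Theorem 3.
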